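\documentclass[reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\keywords{Global controllability, nonlocal nonlinearity, invariant zeros, convex integration, Pompeiu property}

\begin{document}
\title[Global controllability with a nonlocal nonlinearity]{A necessary and sufficient condition for small-time global controllability of a parabolic equation with a nonlocal nonlinearity}
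\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper characterizes the small-time global controllability of the equation $y_t-b(l(y))\Delta y+a(l(y))y=v\chi_\omega$, where $l(y)=\int_\Omega gy\,dx$, with Neumann conditions and no constraint on the control or the state. The functions $a,b$ are locally Lipschitz, $b$ lies between two positive constants, and the weight $g\in L^2(\Omega)\setminus\{0\}$ and the nonempty open set $\omega$ are arbitrary. No growth condition is imposed on $a$. Exact controllability to trajectories and approximate controllability are both equivalent to an explicit condition on the convex hull of the graph of $a/b$ and on an overdetermined elliptic problem. The condition always holds when $l(y)$ is the total mass. For a logistic equation whose mass is measured in a region disjoint from $\omega$, it reduces, under geometric assumptions, to the Pompeiu property of that region. For $b=1$ and under a mild assumption on $\omega$, we also determine when the equation stays globally controllable after the addition of any local $C^1$ reaction term vanishing at zero.
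\end{abstract}
\maketitle

\section{Introduction}
Throughout the paper, $\Omega$ is a bounded connected open subset of $\R^n$, $n\geq1$, with smooth boundary, and $\omega\subset\Omega$ is a nonempty open set. For $T>0$ we write $Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\omega_T=\omega\times(0,T)$. We study the control system
\begin{equation}\label{model}
\left\{\begin{array}{rcll}
y_t-b(l(y(t)))\Delta y+a(l(y(t)))y&=&v\chi_\omega&\text{in }Q,\\
\partial_\nu y&=&0&\text{on }\Sigma,\\
y(0)&=&y^0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with control $v\in L^2(\omega_T)$, initial state $y^0\in L^2(\Omega)$, and
\[
l(y)=\int_\Omega g(x)y(x)\,dx .
\]
In population dynamics, $y$ is a density whose mobility $b$ and net mortality $a$ respond to a weighted count $l(y)$ of the population; see \cite{CL,FG}.

\begin{assumption}\label{ass}
The weight $g\in L^2(\Omega)$ is real and nonzero. The functions $a,b:\R\to\R$ are locally Lipschitz, and $0<b_0\leq b\leq b_1$ for some constants $b_0,b_1$.
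\end{assumption}

\begin{remark}
No sign or growth condition is imposed on $a$, so uncontrolled solutions may blow up. The support of $g$ may be far from $\omega$.
\end{remark}

Kenne, Djomegne and Mophou \cite{KDM} considered \eqref{model} with $b=1$, $g=1$ and $a$ bounded. They derived first and second order optimality conditions for keeping $y$ close to a target. We ask the underlying question: which targets can be reached, from which states, and in what time?

The heat equation is null controllable in any time \cite{FI,LR}. Linear, time-independent integral terms are treated in \cite{FLZ,ELT,Ol}. For nonlocal nonlinearities, local controllability was proved in \cite{FLM,FLNN} for nonlocal diffusions, in \cite{MT} for a Burgers equation, and in \cite{HL} for a class of reactions $f(y,\int_\Omega y)$. Positivity constraints are studied in \cite{Nu}, and \cite{CCEM} is a recent survey. In these nonlinear works, exact controllability in a prescribed time requires the initial state to be close to that of the target trajectory. A global theory meets two obstacles.
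\begin{itemize}
\item Linearizing around a trajectory produces a time-dependent integral term that Carleman estimates do not absorb. Moreover, the usual fixed point argument only allows potentials of logarithmic growth \cite{FZ}.
\item The control may have no direct access to $l(y)$. Suppose that the problem
\begin{equation}\label{zero}
\Delta h+\mu h=g\ \text{ in }\Omega,\qquad \partial_\nu h=0\ \text{ on }\partial\Omega,\qquad h=0\ \text{ in }\omega
\end{equation}
has a solution. For $b=1$, the functions $m=l(y)$ and $\eta=\int_\Omega hy\,dx$ then satisfy
\begin{equation}\label{zd}
\eta'=m-(\mu+a(m))\eta,
\end{equation}
whatever the control.
\end{itemize}

We call $\mu\in\mathbb C$ a \emph{zero} if \eqref{zero} has a complex-valued solution $h\in H^2(\Omega)$. Up to sign, these are the invariant zeros of linear systems theory \cite{TSH}. An index $N$, given in Definition \ref{defN}, counts them with multiplicity. To the nonlinearity we attach
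\begin{equation}\label{defS}
d=a/b,\qquad \cS=\{c\in\R:\ m\mapsto d(m)-cm\text{ is bounded above or bounded below on }\R\}.
\end{equation}
Our main result is Theorem \ref{main}. Under Assumption \ref{ass}, it states that \eqref{model} is exactly controllable to trajectories, from every initial state and in every time, \emph{if and only if} one of the following conditions holds:
\begin{enumerate}[(C1)]
\item $N=0$, that is, there is no zero;
\item $\cS\subset\{0\}$;
\item $N=1$, $\cS=\{c\}$ with $c\neq0$, and $m\mapsto d(m)-cm+\mu$ takes both positive and negative values, where $\mu$ is the unique zero (which is real).
\end{enumerate}
The same conditions characterize approximate controllability from every state in every time. When they hold, the reachable set is exactly that of the linear heat equation.

Thus the total mass, $g=1$, allows every nonlinearity. For $b=1$, the mortality $a(m)=m^3$ allows every weight, whereas $a(m)=m$ and $a(m)=m^2$ allow only the weights without zeros. For example, let $n\geq2$ and let $\cO\Subset\Omega$ be disjoint from $\omega$. The logistic equation with mortality $\int_\cO y\,dx$ is globally controllable in small time if $\cO$ is a cube, and it is not if $\cO$ is a ball (Corollary \ref{pompeiu}).

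When $g$ does not vanish almost everywhere in $\omega$, we can also treat local reaction terms, for initial states in $H^1(\Omega)\cap L^\infty(\Omega)$. The nonlocal term then helps the control. By Theorem \ref{restore}, the equation
\[
y_t-\Delta y+f(y)+\eps\Big(\int_\Omega y\,dx\Big)y=v\chi_\omega
\]
is globally controllable to bounded strong trajectories in any time, for every $\eps\neq0$ and every $f\in C^1(\R)$ with $f(0)=0$. For $\eps=0$ this already fails for $f(y)=y^3$, unless $\omega$ is dense in $\Omega$.

The proof of Theorem \ref{main} uses no linearization. We study the functions $l(w)$ produced by controlled solutions $w$ of the heat equation that start and end at zero. Without zeros, they approximate every continuous function vanishing at the endpoints. With zeros, they still approximate suitable fast oscillations, and this allows us to replace the graph of $d$ by the interior of its convex hull.

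The first fact adapts the Carleman transform argument from the theory of mean-periodic functions of Schwartz \cite{Sc} and Kahane \cite{Ka}. The passage to the convex hull is a form of Gromov's convex integration \cite{Gr}. Related questions on tracking and on constraints along the trajectory are studied in \cite{BZ,DL,Er,MN}.

Section \ref{prelim} contains the definitions and some elementary reductions. The two linear approximation results are proved in Section \ref{outputs}, and the relaxation theorem in Section \ref{relax}. Section \ref{resolution} establishes the characterization. Local reaction terms are the subject of Section \ref{local}, and Section \ref{conclusion} lists some remaining questions.

\section{Preliminary results}\label{prelim}
Let $A=-\Delta$ with domain $D(A)=\{h\in H^2(\Omega):\partial_\nu h=0\}$. A \emph{solution} of \eqref{model} is a weak solution in
\[
W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^\star)\subset C([0,T];L^2(\Omega)).
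\]
Solutions are unique, since the difference $w$ of two solutions $y_1,y_2$ satisfies $\frac{d}{dt}\|w\|_{L^2}^2\leq C(1+\|\nabla y_2\|_{L^2}^2)\|w\|_{L^2}^2$. A \emph{trajectory} is a solution with $v=0$. We write $l_h(y)=\int_\Omega hy\,dx$, and $C$ denotes constants that may change from one occurrence to the next.

\begin{definition}
Let $\cR(T,y^0)$ be the set of final states $y(T)$ of the solutions of \eqref{model} defined on $[0,T]$. We say that \eqref{model} is
\begin{itemize}
\item \emph{small-time globally exactly controllable to trajectories} if $\bar y(T)\in\cR(T,y^0)$ for all $T>0$, all $y^0\in L^2(\Omega)$ and all trajectories $\bar y$ on $[0,T]$;
\item \emph{small-time globally approximately controllable} if $\cR(T,y^0)$ is dense in $L^2(\Omega)$ for all $T>0$ and all $y^0\in L^2(\Omega)$.
\end{itemize}
\end{definition}

The following is the only controllability result that we take from the literature.

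\begin{theorem}[\cite{FI,FGGP}]\label{heat}
Let $T,K>0$. There is $C=C(\Omega,\omega,T,K)$ with the following property. If $\|q\|_{L^\infty(Q)}\leq K$ and $w^0\in L^2(\Omega)$, there is $u$ with $\|u\|_{L^\infty(\omega_T)}\leq C\|w^0\|_{L^2(\Omega)}$ such that the solution of $w_t+Aw+qw=u\chi_\omega$, $w(0)=w^0$, satisfies $w(T)=0$.
\end{theorem}

A \emph{heat path} is a solution of $z_t+Az=u\chi_\omega$ for some square integrable $u$. Let $\cH_T$ be the space of values at time $T$ of the heat paths starting from $0$. We recall why it does not depend on $T$ (see \cite{Se}).

By Theorem \ref{heat}, $e^{-TA}L^2(\Omega)\subset\cH_T$. If $T_1<T_2$, then $\cH_{T_1}\subset\cH_{T_2}\subset e^{-T_1A}L^2(\Omega)+\cH_{T_1}=\cH_{T_1}$. We denote this space by $\cH$. It is the set of values at time $T$ of the heat paths starting from any given state. It contains the eigenfunctions of $A$, so it is dense in $L^2(\Omega)$.

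The next changes of variables are classical; see \cite{CL} for the first one.

\begin{lemma}\label{change}
\begin{enumerate}[(a)]
\item The change of time $\tau=\int_0^tb(l(y))$ is a bijection between the solutions of \eqref{model} and those of the same system with $(a,b)$ replaced by $(d,1)$. Their durations $T$ and $T'$ satisfy $b_0T\leq T'\leq b_1T$.
\item If $b=1$, the solutions of \eqref{model} on $[0,T]$ are the functions $y=e^{-\theta}z$, where $z$ is a heat path with $z(0)=y^0$ and
\begin{equation}\label{ode}
\theta'=a\big(e^{-\theta}l(z)\big)\ \text{ on }[0,T],\qquad\theta(0)=0 .
\end{equation}
\item We have $\cR(T,y^0)\subset\cH$, and every state in $L^2(\Omega)$ starts a trajectory on some time interval.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $l(y)$ is continuous, $t\mapsto\tau$ is a $C^1$ diffeomorphism. The function $Y(\tau)=y(t)$ solves the new system with control $v/b(l(y))$, and the inverse change is $t=\int_0^\tau 1/b(l(Y))$. For (b), put $\theta=\int_0^ta(l(y))$, $z=e^\theta y$ and $u=e^\theta v$. Part (c) follows from (a), (b) and the local solvability of \eqref{ode}.
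\end{proof}

\begin{definition}\label{defN}
The index $N=N(g,\omega)$ is the supremum of the degrees of the nonconstant real polynomials $P$ such that $g=P(A)h$ for some real $h\in D(A^{\deg P})$ vanishing in $\omega$. If there is no such polynomial, $N=0$.
\end{definition}

\begin{lemma}\label{index}
\begin{enumerate}[(a)]
\item $N=0$ if and only if there is no zero. This holds whenever $g$ does not vanish almost everywhere in $\omega$.
\item If $N=1$, there is exactly one zero $\mu$. It is real, and \eqref{zero} has a real solution $h\ne0$ with $N(h,\omega)=0$.
\item If $N\geq2$, then $g=(A^2+pA+q)h$ for some $p,q\in\R$ and some real $h\in D(A^2)\setminus\{0\}$ vanishing in $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h$ vanishes in $\omega$, so does $Ah$. This gives the last claim of (a). It also shows that a representation $g=P(A)h$ yields one for each factor of $P$. Hence every root of $P$ is a zero, and (c) holds.

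Conversely, a real zero gives $N\geq1$ by taking real parts. If $\mu_1\neq\mu_2$ are zeros, with solutions $h_1,h_2$, then $k=(h_1-h_2)/(\mu_2-\mu_1)$ satisfies $(\mu_2-A)k=h_1$. Thus $g=(\mu_1-A)(\mu_2-A)k$. It follows that two real zeros, or a nonreal zero together with its conjugate, give $N\geq2$. This proves (a) and the claims on $\mu$ in (b). Finally, $g=(\mu-A)h$ and $N(h,\omega)\geq1$ would give $N\geq2$.
\end{proof}

We shall also use Bernstein's inequality \cite[Chapter 11]{Bo}: if $\Phi$ is entire, bounded on $\R$, and $|\Phi(\zeta)|\leq Ce^{\tau|\zeta|}$ on $\mathbb C$, then
\begin{equation}\label{bern}
\sup_\R|\Phi'|\leq\tau\sup_\R|\Phi| .
\end{equation}

\section{Outputs of the controlled heat equation}\label{outputs}
In this section, functions and controls are complex-valued. For a compactly supported integrable function $f$ on $\R$, we put $\tilde f(\zeta)=\int e^{-\zeta t}f(t)\,dt$ and $\hat f(\xi)=\tilde f(i\xi)$. The space $C_0(0,T)$ consists of the continuous functions on $[0,T]$ that vanish at both ends. Distances between functions of time are taken in the supremum norm.

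\begin{definition}
A \emph{loop} in an open interval $I$ is a heat path $w$ on $\R$ whose support in time is a compact subset of $I$. We set
\[
V(I)=\{t\mapsto l(w(t)):\ w\text{ is a loop in }I\},\qquad V_\eps=V(-\eps,\eps).
\]
\end{definition}

The set $V(I)$ is a subspace of $C_c(I)$, stable under conjugation. Since the heat equation is linear and autonomous,
\begin{equation}\label{conv}
\rho\in V(I),\ \psi\in C_c(I')\quad\Longrightarrow\quad\rho*\psi\in V(I+I').
\end{equation}

\begin{lemma}\label{common}
Let $\eps>0$. Then $V_\eps\neq\{0\}$. Moreover, if $\tilde\rho(-\mu)=0$ for all $\rho\in V_\eps$, then $\mu$ is a zero.
\end{lemma}
\begin{proof}
Let $\mu\in\mathbb C$, and let $p\in D(A)$ satisfy $(\mu-A)p=0$ a.e.\ outside $\omega$. Then $e^{-\mu t}p$ is a heat path on bounded intervals. Put $\delta=\eps/3$. By Theorem \ref{heat}, we can continue it from $t=0$ to a path $W$ such that $W=e^{-\mu t}p$ for $t\leq0$ and $W=0$ for $t\geq\delta$. The function
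\[
w(t)=\delta^{-1}\big(e^{-\mu\delta}W(t-\delta)-W(t)\big)
\]
is a loop supported in $[0,2\delta]$, and $\int e^{\mu t}w\,dt=\delta^{-1}\int_{-\delta}^0e^{\mu t}W\,dt=p$. So $\rho=l(w)\in V_\eps$ satisfies $\tilde\rho(-\mu)=l(p)$. Choosing an eigenfunction $p$ with $l(p)\neq0$ proves the first claim.

Now assume that $\tilde\rho(-\mu)=0$ for all $\rho\in V_\eps$. By the above, the functional $(p,u)\mapsto l(p)$ vanishes on the kernel of
\[
\mathcal L:D(A)\times L^2(\omega)\to L^2(\Omega),\qquad\mathcal L(p,u)=(\mu-A)p+u\chi_\omega .
\]
The range of $\mathcal L$ is closed, because it contains the range of $\mu-A$, which is closed and of finite codimension. Hence there is $h\in L^2(\Omega)$ such that $l(p)=\int_\Omega h\,\mathcal L(p,u)\,dx$ for all $(p,u)$. Taking $p=0$ gives $h=0$ in $\omega$. Taking $u=0$ gives $h\in D(A)$ and $(\mu-A)h=g$.
\end{proof}

\subsection{Weights without zeros}
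\begin{proposition}\label{dense}
If $N=0$, then $V(0,T)$ is dense in $C_0(0,T)$ for every $T>0$.
\end{proposition}
\begin{proof}
The proof has three steps.

\noindent\textbf{Step 1.} We prove a division estimate. Let $0\neq\rho\in V_\eps$, and let $D_\zeta$ be the disc of centre $\zeta$ and radius $|\zeta|/2$. We claim that every entire function $\Psi$ satisfies
\begin{equation}\label{div}
|\Psi(\zeta)|\leq C_\rho\, e^{14\eps|\zeta|}\sup_{D_\zeta}|\tilde\rho\,\Psi|\qquad\text{for }|\zeta|\geq1 .
\end{equation}
The mean of $\log|\tilde\rho|$ over the disc of centre $0$ and radius $r$ is finite and nondecreasing in $r$. On this disc, $\log^+|\tilde\rho|\leq\eps r+C$. So the mean of the negative part $\log^-|\tilde\rho|$ is at most $\eps r+C$ for $r\geq1$. Taking $r=3|\zeta|/2$, we see that its mean over $D_\zeta$ is at most $9(3\eps|\zeta|/2+C)$. Since $\log|\Psi|$ is subharmonic and $\log|\Psi|\leq\log|\tilde\rho\Psi|+\log^-|\tilde\rho|$ almost everywhere, \eqref{div} follows.

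\noindent\textbf{Step 2.} Let $\eps>0$ and $L=30\eps$. Let $\lambda\in C_c^\infty(\R)$ satisfy $\rho*\lambda=0$ on $[-L,L]$ for all $\rho\in V_\eps$. We show that $\lambda(0)=0$.

Put $\lambda_+=\lambda\chi_{(0,\infty)}$ and $\lambda_-=-\lambda\chi_{(-\infty,0)}$. For $\rho\in V_\eps$, the functions $\rho*\lambda_+$ and $\rho*\lambda_-$ agree on $[-L,L]$. We may therefore define
\[
\gamma_\rho=\rho*\lambda_+\ \text{ on }(-\infty,L],\qquad\gamma_\rho=\rho*\lambda_-\ \text{ on }[-L,\infty).
\]
If $\rho\in V_{\eps'}$ with $\eps'\leq\eps$, then $\gamma_\rho$ is supported in $[-\eps',\eps']$. For $\rho_1,\rho_2\in V_\eps$ we have $\rho_1*\gamma_{\rho_2}=\rho_2*\gamma_{\rho_1}$. Indeed, both sides vanish for $t>2\eps$ and equal $\rho_1*\rho_2*\lambda_+$ for $t\leq L-\eps$. Hence the meromorphic function
\[
\Phi=\tilde\gamma_\rho/\tilde\rho
\]
does not depend on $\rho\in V_\eps\setminus\{0\}$. By Lemmas \ref{index} and \ref{common}, the functions $\tilde\rho$ have no common zero. So $\Phi$ is entire.

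Applying \eqref{div} with $0\neq\rho\in V_{\eps'}$, we get
\begin{equation}\label{type}
|\Phi(\zeta)|\leq C_{\eps'}e^{16\eps'|\zeta|}\qquad\text{for every }\eps'\in(0,\eps].
\end{equation}
Next, $\tilde\rho\,(\Phi-\tilde\lambda_\pm)$ is the transform of $\gamma_\rho-\rho*\lambda_\pm$, which is supported in $\{\pm t\geq L\}$. For real $x\geq1$ it is thus bounded by $Ce^{-Lx/2}$ on $D_{\pm x}$. By \eqref{div},
\begin{equation}\label{asym}
|\Phi(\pm x)-\tilde\lambda_\pm(\pm x)|\leq Ce^{-\eps x}.
\end{equation}
So $\Phi$ tends to zero at both ends of the real axis. By \eqref{type} and \eqref{bern} it is constant, hence zero. Now \eqref{asym} gives $\lambda(0)=\lim_{x\to+\infty}x\tilde\lambda_+(x)=0$.

\noindent\textbf{Step 3.} Let $\Lambda$ be a finite measure on $(0,T)$ that annihilates $V(0,T)$, and let $\psi\in C_c^\infty(0,T)$. Put $\lambda(t)=\int\psi(s+t)\,d\Lambda(s)$. Then $(\rho*\lambda)(t)=\int(\rho*\psi)(s+t)\,d\Lambda(s)$. If $\eps$ is small, this vanishes for $\rho\in V_\eps$ and $|t|\leq30\eps$, by \eqref{conv}. Step 2 gives $\int\psi\,d\Lambda=0$. Thus $\Lambda=0$, and the Hahn--Banach theorem gives the density.
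\end{proof}

\subsection{Arbitrary weights}
If $\mu$ is a zero, then $\int e^{\mu t}\rho\,dt=0$ for all $\rho\in V(0,T)$. There may be infinitely many such constraints. Nevertheless, some high frequencies remain available together with their harmonics.

\begin{proposition}\label{osc}
There is a sequence $\xi_k\to+\infty$ such that, for every $T>0$ and every integer $j\neq0$,
\[
\dist\big(\psi\, e^{ij\xi_kt},V(0,T)\big)\to0\qquad\text{as }k\to\infty,
\]
uniformly for $\psi$ in compact subsets of $C_0(0,T)$.
\end{proposition}
\begin{proof}
Let $k\geq2$. By Lemma \ref{common} and \eqref{conv}, the space $V_{1/k^3}$ contains a real smooth function $\rho\neq0$. Put $\Pi(\xi)=\prod_{r=1}^k\hat\rho(r\xi)$. This is a nonzero entire function, rapidly decreasing on $\R$, and $|\Pi|$ is even on $\R$.

Choose $\xi_*>k$ with $\Pi(\xi_*)\neq0$, and then an integer $M\geq1$ such that $\xi_*^M|\Pi(\xi_*)|>k^M\sup_\R|\Pi|$. The function $|\xi^M\Pi(\xi)|$ attains its maximum over $\R$ at some point $\xi_k>k$. Set
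\[
H(\xi)=\frac{\xi^M\Pi(\xi)}{\xi_k^M\Pi(\xi_k)} .
\]
For $1\leq j\leq k$ we have $H(\xi/j)=\hat\rho(\xi)\hat\varphi_j(\xi)$. Here $\varphi_j$ is a constant multiple of the $M$-th derivative of the convolution of the functions $\rho(j\,\cdot/r)$, with $1\leq r\leq k$ and $r\neq j$. Since $\sum_{r=1}^k r/(jk^3)\leq1/k$, property \eqref{conv} gives $\rho_j:=\rho*\varphi_j\in V_{1/k}$. By construction,
\[
\sup_\R|\hat\rho_j|=1=\hat\rho_j(j\xi_k).
\]
Hence $|\hat\rho_j'|\leq1/k$ on $\R$, by \eqref{bern}.

Let $\psi\in C_c^\infty(0,T)$ and $f=\psi e^{ij\xi_kt}$. For large $k$ we have $\rho_j*f\in V(0,T)$, and
\[
\|\rho_j*f-f\|_\infty\leq\frac1{2\pi}\int_\R|\hat\rho_j(j\xi_k+\xi)-1|\,|\hat\psi(\xi)|\,d\xi\leq\frac1{2\pi k}\int_\R|\xi\hat\psi(\xi)|\,d\xi .
\]
Negative $j$ are obtained by conjugation. Finally, the distance in the statement is a $1$-Lipschitz function of $\psi$. So the convergence extends to $C_0(0,T)$, uniformly on compact sets.
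\end{proof}

\section{Relaxation results}\label{relax}
In this section $b=1$. From now on, states and controls are real. Fix $T>0$, $y^0\in L^2(\Omega)$ and $y^1\in\cH$. For $\sigma\in\R$, let
\[
\cY_\sigma=\{l(z):\ z\text{ is a heat path},\ z(0)=y^0,\ z(T)=e^\sigma y^1\}\subset C([0,T]).
\]
Let $z^0$ be a heat path from $y^0$ to $0$, and $z^1$ a heat path from $0$ to $y^1$. Then
\begin{equation}\label{affine}
\cY_\sigma=l(z^0)+e^\sigma l(z^1)+V_*,
\end{equation}
where the space $V_*$ does not depend on $\sigma$ and contains $\operatorname{Re}V(0,T)$. The following lemma turns approximate solutions of \eqref{ode} into exact controls.

\begin{lemma}\label{shoot}
Let $s\mapsto\sigma_s\in\R$ and $s\mapsto\theta_s\in C([0,T])$ be continuous on $[-1,1]$. Assume that $\theta_s(T)-\sigma_s$ has strictly opposite signs at $s=-1$ and $s=1$. Assume also that there is $R>0$ such that, for every $\eps>0$, some continuous map $s\mapsto m_s\in C([0,T])$ satisfies, for all $s$,
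\begin{equation}\label{approx}
\|m_s\|_\infty\leq R,\qquad\dist(e^{\theta_s}m_s,\cY_{\sigma_s})<\eps,\qquad\sup_{t\in[0,T]}\Big|\theta_s(t)-\int_0^ta(m_s)\Big|\leq\eps .
\end{equation}
Then $y^1\in\cR(T,y^0)$.
\end{lemma}
\begin{proof}
Let $\eps<1$. By \eqref{affine} and a partition of unity in $s$, there is a continuous map $s\mapsto p_s\in\cY_{\sigma_s}$ with $\|p_s-e^{\theta_s}m_s\|_\infty<\eps$. Let $\vartheta_s$ be the maximal solution of $\vartheta'=a(e^{-\vartheta}p_s)$, $\vartheta(0)=0$. As long as $|\vartheta_s-\theta_s|\leq1$, we have $|e^{-\vartheta_s}p_s-m_s|\leq C(\eps+|\vartheta_s-\theta_s|)$, and therefore
\[
|\vartheta_s(t)-\theta_s(t)|\leq C\eps+C\int_0^t|\vartheta_s-\theta_s| .
\]
Here $C$ does not depend on $s$ or $\eps$. For small $\eps$, Gronwall's lemma shows that every $\vartheta_s$ exists on $[0,T]$ and that $\|\vartheta_s-\theta_s\|_\infty\leq C\eps$.

So the continuous function $s\mapsto\vartheta_s(T)-\sigma_s$ changes sign, and it vanishes at some $s$. Let $z$ be a heat path from $y^0$ to $e^{\sigma_s}y^1$ with $l(z)=p_s$. By Lemma \ref{change}, $y=e^{-\vartheta_s}z$ solves \eqref{model}, and $y(T)=y^1$.
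\end{proof}

Let $\cC\subset\R^2$ be the interior of the convex hull of the graph of $a$.

\begin{theorem}[Exact relaxation]\label{relaxation}
Let Assumption \ref{ass} hold with $b=1$. Let $\alpha\in C([0,T])$, $u\in L^2(\omega_T)$ and $Y\in W(0,T)$ satisfy
\[
Y_t+AY+\alpha(t)Y=u\chi_\omega,\qquad\big(l(Y(t)),\alpha(t)\big)\in\cC\quad\text{for all }t\in[0,T].
\]
Then $Y(T)\in\cR(T,Y(0))$.
\end{theorem}
\begin{proof}
Put $\theta_0(t)=\int_0^t\alpha$. Then $z=e^{\theta_0}Y$ is a heat path, so $Y(T)\in\cH$. We apply Lemma \ref{shoot} with $y^0=Y(0)$, $y^1=Y(T)$ and
\[
\sigma_s=\theta_0(T),\qquad\theta_s(t)=\theta_0(t)+\delta st .
\]
Note that $l(z)\in\cY_{\sigma_s}$. Put $\bar m_s=e^{-\theta_s}l(z)$, and fix $\delta>0$ so small that $(\bar m_s(t),\theta_s'(t))\in\cC$ on $[-1,1]\times[0,T]$.

\noindent\textbf{Step 1.} We construct periodic profiles. Each point of $\cC$ lies in the interior of a triangle whose vertices are finite convex combinations of points of the graph. Barycentric coordinates, compactness and a partition of unity therefore give numbers $r_1,\dots,r_I$ and continuous functions $\pi_i(s,t)\geq0$ such that
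\[
\sum_i\pi_i=1,\qquad\sum_i\pi_ir_i=\bar m_s(t),\qquad\sum_i\pi_ia(r_i)=\theta_s'(t).
\]
Let $R=\max_i|r_i|$. Let $M_{s,t}$ be the function on $\mathbb T=\R/2\pi\mathbb Z$ that takes the values $r_1,\dots,r_I$ on consecutive arcs, starting at $0$, of relative lengths $\pi_i(s,t)$. The map $(s,t)\mapsto M_{s,t}\in L^1(\mathbb T)$ is continuous. The Fej\'er means
\[
M^J_{s,t}(\varphi)=\bar m_s(t)+\sum_{0<|j|\leq J}c_j(s,t)e^{ij\varphi}
\]
have continuous coefficients and take values in $[-R,R]$. They converge to $M_{s,t}$ in $L^1(\mathbb T)$, uniformly in $(s,t)$. Given $\eps>0$, we fix $J$ such that the mean of $a(M^J_{s,t})$ over $\mathbb T$ differs from $\theta_s'(t)$ by at most $\eps/(3T)$ for all $(s,t)$.

\noindent\textbf{Step 2.} We verify \eqref{approx}. Choose $\psi\in C_c(0,T)$ with $0\leq\psi\leq1$ and
\[
2\max_{[-R,R]}|a|\cdot\big|\{t\in[0,T]:\psi(t)\neq1\}\big|\leq\eps/3 .
\]
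With $\xi_k$ given by Proposition \ref{osc}, set
\[
m_s(t)=(1-\psi(t))\bar m_s(t)+\psi(t)M^J_{s,t}(\xi_kt).
\]
Then $|m_s|\leq R$, and
\[
e^{\theta_s}m_s-l(z)=\sum_{0<|j|\leq J}\psi e^{\theta_s}c_j(s,\cdot)\,e^{ij\xi_kt}.
\]
As $k\to\infty$, the distance from this real function to $V(0,T)$, and hence to $\operatorname{Re}V(0,T)$, tends to zero uniformly in $s$. This gives the second condition in \eqref{approx}.

The function $a(M^J_{s,t}(\varphi))$ is uniformly continuous in $(s,t,\varphi)$. Cutting $[0,t]$ into intervals of length $2\pi/\xi_k$, we obtain
\[
\int_0^ta\big(M^J_{s,\tau}(\xi_k\tau)\big)\,d\tau\longrightarrow\int_0^t\frac1{2\pi}\int_{\mathbb T}a\big(M^J_{s,\tau}(\varphi)\big)\,d\varphi\,d\tau,
\]
uniformly in $(s,t)$. By the choice of $J$ and $\psi$, the third condition holds for large $k$.
\end{proof}

\section{Resolution of the controllability problem}\label{resolution}
\subsection{Necessary conditions}
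\begin{proposition}\label{nec}
Let Assumption \ref{ass} hold, and assume that none of {\rm(C1)--(C3)} is satisfied. Then there are $y^0\in L^2(\Omega)$, $T_0>0$ and a nonempty open set $U\subset L^2(\Omega)$ such that $\cR(T,y^0)\cap U=\emptyset$ for all $T\leq T_0$.
\end{proposition}
\begin{proof}
By Lemma \ref{change}(a), we may assume that $b=1$ and $d=a$. We know that $N\geq1$ and that $\cS$ contains some $c\neq0$. Let $y$ be any solution, and put $m=l(y)$.

\noindent\textbf{Case 1: $N=1$.} Let $\mu,h$ be as in Lemma \ref{index}(b). We claim that there are $\varsigma\in\{-1,1\}$, $c_0\neq0$, $\kappa\in\R$ and $T_0>0$ such that
\begin{equation}\label{barrier}
\varsigma\big(a(r)-c_0e^{\kappa t}r+\mu-\kappa\big)\geq0\qquad\text{for all }r\in\R,\ t\in[0,T_0].
\end{equation}
If $\cS=\{c\}$, this is the failure of (C3), with $c_0=c$ and $\kappa=0$.

Otherwise $\cS$ contains two numbers $c_1<c_2$. The functions $a(r)-c_1r$ and $a(r)-c_2r$ are bounded on the same side, since their difference is unbounded on both sides. Hence there are $\varsigma$ and $K$ such that $\varsigma(a(r)-c'r)\geq-K$ for all $r$ and all $c'\in[c_1,c_2]$. Take $c_0\in(c_1,c_2)\setminus\{0\}$ and $\kappa=\mu-\varsigma K$. Then \eqref{barrier} holds as long as $c_0e^{\kappa t}\in[c_1,c_2]$. This proves the claim.

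Put $X=\varsigma(c_0e^{\kappa t}l_h(y)-1)$. By \eqref{zd} and \eqref{barrier},
\[
X'=(\kappa-\mu-a(m))X-\varsigma\big(a(m)-c_0e^{\kappa t}m+\mu-\kappa\big)\leq(\kappa-\mu-a(m))X .
\]
Choose $y^0$ with $c_0l_h(y^0)=1$. Then $X(T)\leq0$ for $T\leq T_0$. After decreasing $T_0$, this excludes $y(T)$ from $U=\{w:1<\varsigma(c_0l_h(w)-1)<2\}$.

\noindent\textbf{Case 2: $N\geq2$.} Let $p,q,h$ be as in Lemma \ref{index}(c). Choose $\varsigma\in\{-1,1\}$ and $K\geq0$ such that $\varsigma(a(r)-cr)\geq-K$ for all $r$. Put $t_*=0$ if $\varsigma=1$, and $t_*=T$ if $\varsigma=-1$. Let $\lambda$ solve
\[
\lambda''+p\lambda'+q\lambda=0,\qquad\lambda(t_*)=0,\qquad\lambda'(t_*)=1 .
\]
For small $T$ we have $\varsigma\lambda\geq0$, $\lambda=O(T)$ and $\lambda'=1+O(T)$ on $[0,T]$. Consequently
\[
\lambda'+(a(r)-cr)\lambda\geq\lambda'-K|\lambda|\geq0\qquad\text{for all }r\in\R .
\]
The function $\phi=(\lambda'+p\lambda)h+\lambda Ah$ takes values in $D(A)$, vanishes in $\omega$, and satisfies $\phi_t-A\phi=-\lambda g$. Therefore $X=c\int_\Omega\phi y\,dx+\lambda$ satisfies
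\[
X'=-a(m)X+\lambda'+(a(m)-cm)\lambda\geq-a(m)X .
\]
Moreover, $|X(t)-c\,l_h(y(t))|\leq CT(1+\|y(t)\|_{L^2})$, with $C$ independent of $y$.

Take $y^0=ch$, and let $U$ be the open ball of centre $-ch$ and radius $\|ch\|_{L^2}/2$. For all small $T$ we have $X(0)>0$, hence $X(T)>0$. On the other hand, $y(T)\in U$ would give $X(T)<0$.
\end{proof}

\subsection{Sufficient conditions}
\begin{proposition}\label{suf}
Let Assumption \ref{ass} hold, together with one of {\rm(C1)--(C3)}. Then $\cR(T,y^0)=\cH$ for all $T>0$ and $y^0\in L^2(\Omega)$.
\end{proposition}
\begin{proof}
By Lemma \ref{change}(c), it suffices to reach a given $y^1\in\cH$. In the first three steps $b=1$, so that $d=a$.

\noindent\textbf{Step 1.} Assume (C1). We use Lemma \ref{shoot} with $\theta_s(t)=a(0)t$ and $\sigma_s=a(0)T+s$. Put $p_s=l(z^0)+e^{\sigma_s}l(z^1)$. For $\psi\in C_c(0,T)$ with $0\leq\psi\leq1$, set
\[
m_s=(1-\psi)e^{-\theta_s}p_s .
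\]
These functions are bounded independently of $s$ and $\psi$. Since $\psi p_s\in C_0(0,T)$, Proposition \ref{dense} gives $\dist(e^{\theta_s}m_s,\cY_{\sigma_s})=0$. The last condition in \eqref{approx} holds once $\psi=1$ outside a set of small measure. Hence $y^1$ is reached.

\noindent\textbf{Step 2.} Suppose that $\cS\subset\{c\}$. Let $\beta_-$ and $\beta_+$ be the infimum and the supremum of $a(r)-cr$, possibly infinite. A closed half-plane containing the graph of $a$ is bounded by a nonvertical line whose slope belongs to $\cS$. The closed convex hull is the intersection of these half-planes, and a planar convex set has the same interior as its closure. Therefore
\begin{equation}\label{strip}
\cC=\{(r,\alpha):\ \beta_-<\alpha-cr<\beta_+\}.
\end{equation}

Now assume (C2), so that \eqref{strip} holds with $c=0$. If $a$ is constant, the result follows from Lemma \ref{change}(b). Otherwise choose a constant $\alpha\in(\beta_-,\beta_+)$ and a heat path $z$ from $y^0$ to $e^{\alpha T}y^1$. Theorem \ref{relaxation} applies to $Y=e^{-\alpha t}z$.

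\noindent\textbf{Step 3.} Assume (C3), and let $\mu,h$ be as in Lemma \ref{index}(b). Choose $\eps>0$ such that $[-\mu-2\eps,-\mu+2\eps]\subset(\beta_-,\beta_+)$. Put
\[
D_i=1-c\,l_h(y^i)\quad(i=0,1),\qquad E(t)=1+Kt(T-t),\qquad\gamma=\frac{e^{\mu T}D_1-D_0}{\int_0^Te^{\mu t}E\,dt},
\]
with $K>0$ so large that $|\gamma|\leq\eps$. The solution of $D'=-\mu D+\gamma E$, $D(0)=D_0$, satisfies $D(T)=D_1$. So $(E-D)/c$ equals $l_h(y^0)$ at $t=0$ and $l_h(y^1)$ at $t=T$.

Since $N(h,\omega)=0$, Proposition \ref{dense} applies to the weight $h$. Adding a suitable loop to any heat path from $y^0$ to $y^1$, we obtain such a path $z$ with $\|c\,l_h(z)-(E-D)\|_\infty\leq1/2$. The function $F=D+c\,l_h(z)$ satisfies $F\geq E/2$ and $F(0)=F(T)=1$. As $(l_h(z))'=l(z)-\mu l_h(z)$, it is of class $C^1$, and
\[
F'=-\mu F+\gamma E+c\,l(z).
\]
Put $Y=z/F$ and $\alpha=F'/F$. Then $Y$ solves the linear equation of Theorem \ref{relaxation} and joins $y^0$ to $y^1$. Moreover,
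\[
\alpha-c\,l(Y)=-\mu+\gamma E/F\in(\beta_-,\beta_+).
\]
By \eqref{strip} and Theorem \ref{relaxation}, $y^1$ is reached.

\noindent\textbf{Step 4.} Let $b$ be general. For the system with coefficients $(d,1)$, we can go from $y^0$ to $0$, and from $0$ to $y^1$, each in time $b_0T/2$. By Lemma \ref{change}(a), the corresponding solutions of \eqref{model} each last at most $T/2$. Between them, we stay at the equilibrium $0$ for the remaining time.
\end{proof}

\subsection{The characterization and its consequences}
\begin{theorem}[Main theorem]\label{main}
Under Assumption \ref{ass}, the following are equivalent:
\begin{enumerate}[(i)]
\item \eqref{model} is small-time globally exactly controllable to trajectories;
\item \eqref{model} is small-time globally approximately controllable;
\item $\cR(T,y^0)=\cH$ for all $T>0$ and $y^0\in L^2(\Omega)$;
\item one of the conditions {\rm(C1), (C2), (C3)} holds.
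\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{suf} shows that (iv) implies (iii). Since $\cH$ is dense and contains the final state of every trajectory, (iii) implies (i) and (ii). If (iv) fails, then (ii) fails by Proposition \ref{nec}. So does (i), because a trajectory starting in $U$ stays in $U$ for a short time.
\end{proof}

\begin{corollary}\label{examples}
Under Assumption \ref{ass}, properties {\rm(i)--(iii)} hold in each of the following cases:
\begin{enumerate}[(a)]
\item $g$ does not vanish almost everywhere in $\omega$;
\item $a(m)/m$ tends to $0$, to $+\infty$ or to $-\infty$ as $|m|\to\infty$.
\end{enumerate}
If $b=1$ and $a$ is a polynomial of degree one or of positive even degree, they hold if and only if there is no zero.
\end{corollary}
\begin{proof}
Case (a) gives (C1), and case (b) gives (C2). If $b=1$ and $a$ has positive even degree, then $\cS=\R$. If $a$ has degree one and slope $c$, then $\cS=\{c\}$ and $a(m)-cm$ is constant. In both situations (C2) and (C3) fail.
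\end{proof}

A bounded open set $\cO\subset\R^n$ has the \emph{Pompeiu property} if zero is the only continuous function on $\R^n$ whose integral vanishes over every image of $\cO$ under a rigid motion. For $n\geq2$, a bounded Lipschitz domain with connected exterior fails to have this property if and only if
\begin{equation}\label{schiffer}
\Delta h+\mu h=\chi_\cO\quad\text{in }\R^n
\end{equation}
has a compactly supported solution for some $\mu\in\mathbb C\setminus\{0\}$; see \cite{BST,Wi}. Cubes have the property and balls do not. For recent examples without it other than balls, see \cite{Gu} and the references there.

\begin{corollary}\label{pompeiu}
Let $n\geq2$ and $r\in\R$. Let $\cO\Subset\Omega$ be a Lipschitz domain such that $\Omega\setminus\overline\cO$ is connected and $\cO\cap\omega=\emptyset$. Then the logistic equation
\[
y_t-\Delta y=\Big(r-\int_\cO y\,dx\Big)y+v\chi_\omega,\qquad\partial_\nu y=0,
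\]
is small-time globally exactly controllable to trajectories if and only if $\cO$ has the Pompeiu property.
\end{corollary}
\begin{proof}
By Corollary \ref{examples}, we have to decide whether $g=\chi_\cO$ has a zero. A solution of \eqref{zero} is analytic in $\Omega\setminus\overline\cO$ and vanishes in $\omega$, so it vanishes in $\Omega\setminus\overline\cO$. Its extension by zero solves \eqref{schiffer}, and integration gives $\mu\neq0$.

Conversely, every component of $\R^n\setminus\overline\cO$ meets $\Omega\setminus\overline\cO$, so $\R^n\setminus\overline\cO$ is connected. A compactly supported solution of \eqref{schiffer} belongs to $H^2(\R^n)$ and, by analyticity, vanishes outside $\overline\cO$. Hence it solves \eqref{zero}.
\end{proof}

\begin{remark}
Condition (C3) does occur. Let $n\geq2$ and $\mu\in\R$. Let $h(x)=\prod_j\psi_j(x_j)$ be smooth, real, nonzero and supported in a cube $\cO\Subset\Omega$ disjoint from $\omega$. Put $g=\Delta h+\mu h$.

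If $N\geq2$, analyticity gives $g=(\Delta+\mu_1)(\Delta+\mu_2)k$ with $k$ supported in $\overline\cO$. The Fourier transform of $h$ then vanishes on one of the quadrics $\{\zeta\in\mathbb C^n:\zeta\cdot\zeta=\mu_i\}$. This is impossible, because its zeros lie on countably many hyperplanes $\{\zeta_j=\text{const}\}$. So $N=1$. For this weight and $b=1$, properties (i)--(iii) hold for $a(m)=m-\mu+\sin m$ and fail for $a(m)=m-\mu+1+\sin m$.
\end{remark}

\section{Equations with a local reaction term}\label{local}
We now consider
\begin{equation}\label{gen}
y_t+b(l(y))Ay+F(y,l(y))=v\chi_\omega,\qquad y(0)=y^0\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}
Here $b>0$ and $F:\R^2\to\R$ are locally Lipschitz, and $\partial_yF$ exists and is continuous. The bounds $b_0,b_1$ are not needed. In this section, solutions and trajectories belong to
\[
\X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))\cap L^\infty(Q).
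\]
We write $g|_\omega\neq0$ when $g$ does not vanish almost everywhere in $\omega$. In that case the nonlocal variable can be treated as a second control.

\begin{lemma}\label{decouple}
Assume that $g|_\omega\neq0$. Let $m\in H^1(0,T)$, $u\in L^2(\omega_T)$ and $z\in\X$ satisfy
\begin{equation}\label{frozen}
z_t+b(m(t))Az+F(z,m(t))=u\chi_\omega,\qquad z(0)=y^0,
\end{equation}
with $m(0)=l(y^0)$ and $m(T)=l(z(T))$. Then, for some $v\in L^2(\omega_T)$, equation \eqref{gen} has a solution $y\in\X$ with $l(y)=m$ and $y(T)=z(T)$.
\end{lemma}
\begin{proof}
Choose $\varphi\in C_c^\infty(\omega)$ with $l(\varphi)=1$, and put $y=z+(m-l(z))\varphi\in\X$. Then $l(y)=m$, and $y=z$ at $t=0$ and $t=T$. The left-hand side of \eqref{gen} belongs to $L^2(Q)$. Outside $\omega$ it equals the left-hand side of \eqref{frozen}, so it vanishes there. We take it as $v$.
\end{proof}

\begin{theorem}\label{lipschitz}
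Assume that $g|_\omega\neq0$ and that $\partial_yF$ is bounded on $\R\times[-R,R]$ for each $R>0$. For every $T>0$, every $y^0\in H^1(\Omega)\cap L^\infty(\Omega)$ and every trajectory $\bar y\in\X$, there is $v\in L^2(\omega_T)$ such that \eqref{gen} has a solution $y\in\X$ with $y(T)=\bar y(T)$.
\end{theorem}
\begin{proof}
Choose $m\in H^1(0,T)$ with $m(0)=l(y^0)$ and $m=l(\bar y)$ on $[T/2,T]$. In the time variable $\int_0^tb(m)$, equation \eqref{frozen} is a heat equation with a globally Lipschitz nonlinearity. Solve it with $u=0$ on $[0,T/2]$. On $[T/2,T]$, the function $\bar y$ solves the same equation with $u=0$. Lemma \ref{semi}, applied to $z-\bar y$, gives a bounded control for which $z(T)=\bar y(T)$. The solution $z$ is bounded, so $z\in\X$ by parabolic regularity. We conclude with Lemma \ref{decouple}.
\end{proof}

For arbitrary growth in $y$, we return to the mortality term of \eqref{model} and consider
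\begin{equation}\label{react}
y_t+Ay+f(y)+a(l(y))y=v\chi_\omega .
\end{equation}
Below, controllability means controllability in every time $T>0$, from every $y^0\in H^1(\Omega)\cap L^\infty(\Omega)$, with solutions and trajectories in $\X$.

\begin{theorem}\label{restore}
Let $a$ be locally Lipschitz. Assume that $\Omega\setminus\overline\omega\neq\emptyset$ and that $\partial\omega$ has measure zero.
\begin{enumerate}[(a)]
\item Equation \eqref{react} is null controllable for every $f\in C^1(\R)$ with $f(0)=0$ if and only if $g|_\omega\neq0$ and $\sup a=+\infty$.
\item It is exactly controllable to trajectories for every such $f$ if and only if $g|_\omega\neq0$ and $a(\R)=\R$.
\end{enumerate}
The two assumptions on $\omega$ are not needed for the ``if'' parts.
\end{theorem}
\begin{proof}
The first two steps prove sufficiency by using $a(m(t))$ as a large multiplicative control, in the spirit of \cite{Kh}. The last two adapt the classical localized estimates of \cite{FI,FZ}. In case (a) we put $\bar y=0$. Let $\tau=T/2$.

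\noindent\textbf{Step 1.} On $[\tau,T]$, consider \eqref{frozen} with $b=1$, $F(z,m)=f(z)+a(m)z$ and $m=l(\bar y)$. Modify $f(r)$ for $|r|>\|\bar y\|_\infty+1$ so that $f'$ is bounded, and apply Lemma \ref{semi} to $z-\bar y$. We obtain $\delta>0$ such that every state with $\|z(\tau)-\bar y(\tau)\|_\infty<\delta$ can be driven to $\bar y(T)$ with $|z-\bar y|\leq1$. The modification of $f$ is then not seen. By Lemma \ref{decouple}, it remains to reach such a state at time $\tau$, with some $m\in H^1(0,\tau)$ joining $l(y^0)$ to $l(\bar y(\tau))$.

\noindent\textbf{Step 2.} By parabolic regularity, $\bar y(\tau)\in C(\overline\Omega)$. So $y^1=e^{-\eps A}\bar y(\tau)$ satisfies $\|y^1-\bar y(\tau)\|_\infty<\delta/2$ for some $\eps\in(0,\tau)$. There is a bounded control $u$ such that the solution of
\[
\zeta_t+A\zeta+f'(0)\zeta=u\chi_\omega,\qquad\zeta(0)=y^0,
\]
satisfies $\zeta(\tau)=y^1$. Indeed, $y^1$ is the final state of a free solution on $[\tau-\eps,\tau]$, and Theorem \ref{heat} applies to the difference on that interval. The function $\zeta$ is bounded.

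For large $k$, the function $a$ takes the value $k$, and in case (b) also the value $-k$. By modifying a step function on short intervals, we find Lipschitz functions $m_k$ with the required end values such that $\theta_k(t)=\int_0^ta(m_k)$ satisfies, on $[0,\tau]$,
\[
|\theta_k(t)-kt|\leq1/k\ \text{ in case (a)},\qquad|\theta_k(t)-k\min(t,\tau-t)|\leq1/k\ \text{ in case (b)}.
\]
Put $f_k(t,r)=e^{\theta_k(t)}f(e^{-\theta_k(t)}r)$, and let $\zeta_k$ solve $\partial_t\zeta_k+A\zeta_k+f_k(t,\zeta_k)=u\chi_\omega$, $\zeta_k(0)=y^0$. Let $R=\|\zeta\|_\infty+1$. Since $\theta_k\geq-1$, the functions $f_k(t,\cdot)$ are uniformly Lipschitz on $[-R,R]$. The errors
\[
e_k(t)=\sup_{|r|\leq R}|f_k(t,r)-f'(0)r|
\]
are uniformly bounded and tend to zero for $0<t<\tau$. As long as $|\zeta_k|\leq R$, Duhamel's formula gives
\[
\|(\zeta_k-\zeta)(t)\|_\infty\leq\int_0^\tau e_k+C\int_0^t\|(\zeta_k-\zeta)(s)\|_\infty\,ds .
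\]
Hence $\zeta_k$ exists on $[0,\tau]$ for large $k$ and converges uniformly to $\zeta$. The function $z_k=e^{-\theta_k}\zeta_k$ solves \eqref{frozen} with $m=m_k$ and control $e^{-\theta_k}u$. In both cases $z_k(\tau)\to y^1$ uniformly. This proves sufficiency.

\noindent\textbf{Step 3.} Assume that $g=0$ a.e.\ in $\omega$, or that $\sup a<\infty$. We construct $f$ for which null controllability fails. Let $\Omega'=\Omega\setminus\overline\omega$. Choose $\phi\in C^\infty(\R^n)$ with $\phi\geq0$, $\{\phi>0\}=\Omega'$ and $\int\phi=1$. Then $\phi\in D(A)$. Put
\[
G=\phi+|\Delta\phi|+|g|,\qquad\Gamma=\int_{\Omega'}G\,dx,\qquad X=\int_{\Omega'}G|y|\,dx,\qquad Y=\int_\Omega\phi y\,dx .
\]
Under either assumption, $a(l(y))\leq B(X)$ for some nondecreasing function $B\geq0$. Let $H(X)=X+XB(X)$. For $f(r)=-\Psi(|r|)$, every solution satisfies
\[
Y'\geq\int_\Omega\phi\,\Psi(|y|)\,dx-H(X)\qquad\text{whenever }Y\geq0 .
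\]

By absolute continuity, for each $j\geq1$ there is $\delta_j>0$ such that $\int_E\phi\leq\delta_j$ implies $\int_EG\leq2^{-j}$, for measurable $E\subset\Omega'$. Choose a nondecreasing $\Psi\in C^1([0,\infty))$ with $\Psi(0)=\Psi'(0)=0$ and
\[
\delta_j\Psi(j)\geq H((j+1)\Gamma+1)\qquad\text{for all }j\geq1 .
\]
At a given time, let $J$ be the largest $j\geq1$ such that $\int_{\{|y|>j\}}\phi>\delta_j$, with $J=0$ if there is none. It is finite because $y$ is bounded. From $|y|\leq\sum_{j\geq0}\chi_{\{|y|>j\}}$ we get $X\leq(J+1)\Gamma+1$.

If $J\geq1$, then $\int\phi\Psi(|y|)\geq\delta_J\Psi(J)\geq H(X)$. If $J=0$, then $H(X)\leq H(\Gamma+1)$. Thus $Y'\geq-H(\Gamma+1)$ whenever $Y\geq0$, and a constant initial state $y^0>TH(\Gamma+1)$ cannot be driven to zero in time $T$. This proves necessity in (a).

\noindent\textbf{Step 4.} Since $0$ is a trajectory, it remains to exclude in (b) the case $a\geq-K$. Take $f(r)=r^3$ and $0\neq\psi\in C_c^\infty(\Omega')$. Multiplying \eqref{react} by $\psi^4y$, we obtain
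\[
\frac12\frac d{dt}\int_\Omega\psi^4y^2\leq\int_\Omega\Big(\tfrac12\Delta(\psi^4)+K\psi^4\Big)y^2-\int_\Omega\psi^4y^4\leq\int_\Omega\big(C\psi^2y^2-\psi^4y^4\big)\leq C .
\]
So every solution starting from $0$ satisfies $\int_\Omega\psi^4y(T)^2\leq CT$. For small $T$, it cannot reach the trajectory that starts from the constant $1$. Hence $a$ must be unbounded above and below, that is, $a(\R)=\R$.
\end{proof}

\section{Concluding remarks}\label{conclusion}
We have determined exactly when \eqref{model} is globally controllable in small time under Assumption \ref{ass}. In particular, the model of \cite{KDM} reaches every state of $\cH$ from every initial state, in any time, once the bounds on the control are removed. The proof of Theorem \ref{main} only uses that $A$ is real, local, nonnegative and self-adjoint with compact resolvent, and that the heat equation is null controllable in any time. It therefore applies to Dirichlet conditions as well.

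Three questions are not answered here. First, we do not estimate the cost of the controls, and our solutions need not stay nonnegative. Second, when (C1)--(C3) all fail, we do not characterize null controllability alone, or controllability in large time. Third, for weights that vanish in $\omega$, our method requires the mortality to be independent of $x$, and a mortality $a(x,l(y))$ would need another idea.

\appendix
\section{Null controllability with a Lipschitz nonlinearity}
For completeness, we derive from Theorem \ref{heat} the standard semilinear statement used in Section \ref{local}; see \cite{FI,FGGP}.

\begin{lemma}\label{semi}
Let $G(x,t,r)$ be measurable in $(x,t)\in Q$ and $C^1$ in $r\in\R$, with $G(x,t,0)=0$ and $|\partial_rG|\leq K$. For each $w^0\in L^\infty(\Omega)$, there is $u\in L^\infty(\omega_T)$ such that the solution of $w_t+Aw+G(x,t,w)=u\chi_\omega$, $w(0)=w^0$, satisfies
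\[
w(T)=0,\qquad\|w\|_{L^\infty(Q)}\leq C(\Omega,\omega,T,K)\|w^0\|_{L^\infty(\Omega)}.
\]
\end{lemma}
\begin{proof}
For $z\in L^2(Q)$, put $q_z=\int_0^1\partial_rG(\cdot,\cdot,sz)\,ds$, so that $|q_z|\leq K$. Let $\Lambda(z)$ be the set of solutions of $w_t+Aw+q_zw=u\chi_\omega$ with $w(0)=w^0$ and $w(T)=0$, where $u$ satisfies the bound of Theorem \ref{heat}. These sets are nonempty and convex. They lie in a fixed bounded subset of $W(0,T)$, hence in a compact convex subset of $L^2(Q)$.

If $z_k\to z$ in $L^2(Q)$, then $q_{z_k}\to q_z$ almost everywhere along a subsequence. Together with the weak-$\star$ compactness of the controls, this shows that $\Lambda$ has a closed graph. Kakutani's theorem gives $w\in\Lambda(w)$. The maximum principle yields $\|w\|_\infty\leq e^{KT}(\|w^0\|_\infty+T\|u\|_\infty)$, and the estimate follows.
\end{proof}

\end{document}
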